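\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.2cm,right=3.2cm,top=3.2cm,bottom=3cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\Ex}{\mathbb E}
\newcommand{\One}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
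\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}

\title[Endpoint Koopman Spectral Subspaces]{\bf Endpoint Koopman Spectral Subspaces: Critical Exponents For The Skew Shift And Bounded Observables Under Positive Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\K_F$ be the Koopman operator of a probability-preserving homeomorphism $F$. A single frequency that carries a nonzero integrable observable also carries a bounded one. We ask what happens for a closed set $E$ of frequencies. The exponents $p$ for which some nonzero $f\in L^p$ has its spectrum in $E$ form an initial segment $\I_F(E)$ of $[1,\infty]$.

First, we show that for the skew shift $(x,y)\mapsto(x+\alpha,y+x)$, with any irrational $\alpha$, every initial segment occurs. In particular, although the continuous spectrum of this map is Lebesgue, a null set without eigenfrequencies can carry an observable that lies in every $L^p$ with $p<2$. In the other direction, a set of almost full measure can carry no nonzero observable in any $L^p$ with $p>2$.

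Second, we show that this dependence on $p$ is absent in K-systems. For any ergodic $F$, bounded observables are dense in the part of each closed-set $L^2$ spectral subspace that is orthogonal to the Pinsker factor, and integrable observables with null spectrum are Pinsker measurable. Hence, under positive entropy, every closed set of positive measure carries a nonzero bounded observable.

Third, we prove that $p\in\I_F(E)$ is an $F_\sigma$ condition on $(F,E)$ for each fixed $p$, including both endpoints.
\end{abstract}

\maketitle

\begin{center}\small
\textbf{Keywords:} Koopman operators; spectral subspaces; skew shift; Pinsker factor; sets of uniqueness; Talbot effect
\end{center}
\tableofcontents

\section{Introduction}

An invertible probability-preserving map $F$ of $(\X,\omega)$ has a Koopman operator $\K_Ff=f\circ F$ on each of the spaces $L^p(\omega)$, $1\le p\le\infty$. Both the classical spectral theory \cite{KL} and the theory of its computability \cite{CMS} are built mainly on $p=2$. It is natural to ask how much of the resulting picture depends on this choice.

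Sorg \cite{Sor} recently examined the endpoints $p=1$ and $p=\infty$. He showed that in the measure-preserving class a number is an $L^2$ eigenvalue exactly when it is an $L^\infty$ eigenvalue \cite[Prop.~5.1]{Sor}. From this he deduced that having a given $L^\infty$ eigenvalue is a Borel property of the map \cite[Prop.~5.2]{Sor}. The first statement is proved by truncating an eigenfunction along the level sets of its modulus, and the same truncation works from $L^1$. It relies on the modulus being invariant, which is special to a single frequency.

We replace the single frequency by a closed set $E\subseteq\T=\R/\Z$. Let $L^p_E(F)$ be the space of those $f\in L^p$ whose time series $(f(F^nx))_{n\in\Z}$ contains only frequencies from $E$ (Definition~\ref{def:subspace}), and put
\[
\I_F(E):=\{p\in[1,\infty]:L^p_E(F)\ne\{0\}\}.
\]
This is an initial segment of $[1,\infty]$. For a one-point set it is empty or everything. Our question is the following.

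\begin{quote}
\textit{Which segments $\I_F(E)$ can occur, and for which dynamics is the existence of an observable with spectrum in $E$ independent of $p$?}
\end{quote}

We know of one earlier example of dependence on $p$. By the theorem of Foia\c s and Str\u atil\u a \cite{FS}, a real ergodic process whose spectral measure is continuous and carried by a symmetrized Kronecker set is Gaussian. This gives $\I_F(E)=[1,\infty)$ for certain Gaussian systems and certain very thin sets $E$. We know of no earlier example separating two finite exponents. Spectral projections on $L^p$, $p\neq 2$, are in general unbounded \cite{IT}, but this does not decide whether a spectral subspace vanishes. Alexeyev \cite{Ale} proved that some bounded function realizes the maximal spectral type; his theorem does not confine the spectrum to a prescribed set. Borichev, Sodin and Weiss \cite{BSW} found strong spectral restrictions for finite-valued and for unimodular processes.

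There is also an infinite-measure precedent. For the shift on $\ell^p(\Z)$, Hirschman and Katznelson \cite{HK} showed that sets of uniqueness vary with $p$; see also \cite{Man,LO}. We borrow from that literature the scheme of multiplying infinitely many functions that are close to $1$. The building blocks have to be different here, and by (ii) below their phenomenon has no counterpart for the Bernoulli shift.

Our results are as follows.

(i) \textbf{Every critical exponent occurs for one analytic map.} Let $\alpha$ be any irrational number and let $T(x,y)=(x+\alpha,y+x)$ act on $\T^2$ with Lebesgue measure. Every initial segment of $[1,\infty]$ equals $\I_T(E)$ for some closed $E$ (Theorem~\ref{thm:skew}). Thus any two exponents are separated by a spectral subspace of $T$. The theorem also yields a support theorem for the periodic Schr\"odinger equation at irrational times (Corollary~\ref{cor:schr}).

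(ii) \textbf{Independence of $p$ off the Pinsker factor.} Let $F$ be ergodic. Bounded functions are dense in the part of $L^2_E(F)$ orthogonal to the Pinsker factor, and for null $E$ all of $L^1_E(F)$ is Pinsker measurable (Theorem~\ref{thm:entropy}). So for K-systems, \cite[Prop.~5.1]{Sor} extends from points to all closed sets (Corollary~\ref{cor:K}).

(iii) \textbf{Borel complexity at both endpoints.} For measure-preserving homeomorphisms and fixed $p\in[1,\infty]$, the condition $p\in\I_F(E)$ is $F_\sigma$ in $(F,E)$ (Proposition~\ref{prop:borel}). Within the invertible class this extends \cite[Prop.~5.2]{Sor}.

The contrast between (i) and (ii) cannot be seen on $L^2$. The skew shift is spectrally isomorphic to the product of the rotation by $\alpha$ with a hyperbolic toral automorphism. For the first map all segments occur, and for the second only the two trivial ones do.

\section{Koopman Spectral Subspaces On \texorpdfstring{$L^p(\X,\omega)$}{Lp}}

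Throughout, $\X$ is a compact metric space, $\omega$ is a Borel probability measure, and $F$ is a homeomorphism preserving $\omega$. We write $\K=\K_F$, $\langle f,g\rangle=\int f\bar g\,d\omega$ and $e(\theta)=e^{2\pi i\theta}$. The exponent conjugate to $p$ is $p'$, and $|E|$ is the Lebesgue measure of $E$. On $L^2$ we write $\K=\int_\T e(\theta)\,dP(\theta)$ and $\sigma_f=\|P(\cdot)f\|_2^2$.

For $\varphi\in C^\infty(\T)$ set
\[
\varphi(\K):=\sum_{n\in\Z}\widehat\varphi(n)\K^n,\qquad \|\varphi\|_A:=\sum_{n\in\Z}|\widehat\varphi(n)|.
\]
This operator has norm at most $\|\varphi\|_A$ on every $L^p$. The assignment $\varphi\mapsto\varphi(\K)$ is multiplicative, and $\langle\varphi(\K)f,g\rangle=\langle f,\bar\varphi(\K)g\rangle$.

\begin{definition}[Spectral subspaces]\label{def:subspace}
For closed $E\subseteq\T$ and $1\le p\le\infty$, let $L^p_E(F)$ consist of all $f\in L^p(\omega)$ such that $\varphi(\K)f=0$ whenever $\varphi\in C^\infty(\T)$ and $E\cap\supp\varphi=\varnothing$.
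\end{definition}

These are closed subspaces, invariant under $\K^{\pm1}$. One has $L^p_E=L^1_E\cap L^p$, and $L^2_E$ is the range of $P(E)$.

Fix $c\in C^\infty(\R)$ with $0\le c\le1$, supported in $(-\frac12,\frac12)$ and equal to $1$ near $0$. For $\theta\in\T$ and $M\in\N$, regard $c_{\theta,M}(t):=c(M(t-\theta))$ as a function on $\T$. It is supported in the open arc of length $1/M$ centred at $\theta$. Carlson's inequality $\|\varphi\|_A\le|\widehat\varphi(0)|+C\|\varphi\|_2^{1/2}\|\varphi'\|_2^{1/2}$ gives
\begin{equation}\label{eq:cutoff}
\|c_{\theta,M}\|_A=O(1),\qquad \|(e(\cdot)-e(\theta))c_{\theta,M}\|_A=O(1/M).
\end{equation}

\begin{lemma}[Elementary properties]\label{lem:basic}
Let $E,E'\subseteq\T$ be closed.
\begin{enumerate}[label=(\roman*)]
\item If $f\in L^p_E$, then $\varphi(\K)f\in L^p_{E\cap\supp\varphi}$.
\item If $E\cap E'=\varnothing$, $f\in L^p_E$ and $g\in L^{p'}_{E'}$, then $\langle f,g\rangle=0$.
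\item $L^p_{\{\theta\}}=\ker(\K-e(\theta))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\supp\psi$ misses $E\cap\supp\varphi$, then $\supp(\psi\varphi)$ misses $E$.

(ii) Take a real $\varphi$ equal to $1$ near $E$ and to $0$ near $E'$. Then $\langle f,g\rangle=\langle\varphi(\K)f,g\rangle=\langle f,\varphi(\K)g\rangle=0$.

(iii) An eigenfunction satisfies $\varphi(\K)f=\varphi(\theta)f$. Conversely, $f\in L^p_{\{\theta\}}$ satisfies $f=c_{\theta,M}(\K)f$ for all $M$, so $(\K-e(\theta))f=0$ by \eqref{eq:cutoff}.
\end{proof}

\section{Quadratic Multipliers: Two Disjoint Approximations Of The Constant}

This section contains the main estimate and involves no dynamics. We construct two functions with disjoint supports whose images under a unitary multiplier are both close to $1$. Closeness is measured in $L^p$ for one and in $L^r$ for the other. The images are orthogonal, so H\"older's inequality forbids this when $1/p+1/r\le1$. We show that this is the only obstruction for finite $p$ and $r$.

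\begin{definition}[Rational quadratic multipliers]
For $\beta\in\mathbb Q^D$, let $U_\beta$ be the Fourier multiplier on $\T^{2D}=(\T^2)^D$ with symbol
\[
m\longmapsto e\Big(\sum_{i=1}^D\beta_i\,m_{2i-1}m_{2i}\Big),\qquad m\in\Z^{2D}.
\]
Put $C_D:=U_{(1/2,\dots,1/2)}$ and $C:=C_1$, so that $C_D=C^{\otimes D}$ and $C_D^2=\mathrm{id}$.
\end{definition}

The symbol is periodic, so $U_\beta$ is a finite linear combination of translations. This is the mechanism behind the Talbot effect \cite{BK}. In particular $U_\beta$ is bounded on every $L^p$. It is unitary on $L^2$, fixes constants and preserves integrals. Explicitly,
\begin{equation}\label{eq:C}
Cf(s,t)=\tfrac12\big[f(s,t)+f(s+\tfrac12,t)+f(s,t+\tfrac12)-f(s+\tfrac12,t+\tfrac12)\big].
\end{equation}

The supports in the next lemma are modelled on the tribes function of Ben-Or and Linial \cite{BL}.

\begin{lemma}[Disjoint approximation]\label{lem:tribes}
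Let $1\le p,r<\infty$ satisfy $1/p+1/r>1$, and let $\eps>0$. There are $D\in\N$ and bounded measurable $\Phi,\Psi$ on $\T^{2D}$ with $\Phi\Psi=0$ and
\[
\|C_D\Phi-1\|_p<\eps,\qquad\|C_D\Psi-1\|_r<\eps .
\]
\end{lemma}

\begin{proof}
The assertion is symmetric in $p$ and $r$, so assume $p\le r$; then $p<2$. It becomes stronger when the exponents increase. Replacing $r$ by $\max(r,2)$, and increasing $p$ slightly if $p=1$, we may assume
\[
1<p<q\le2\le r,\qquad q:=r'.
\]

\textbf{Step 1: one block.}
Let $A=[0,\frac12)^2$. Let $b=-1$ on $[\frac12,1)^2$ and $b=1$ elsewhere on $\T^2$. By \eqref{eq:C}, $C\One_A=b/2$. Put
\[
\psi:=\tfrac43\One_{A^c},\qquad w:=C\psi=\tfrac43(1-b/2).
\]
The function $w$ is positive and nonconstant, with $\int w=1$ and $\int wb=0$. Define
\[
h:=\frac{w^{r-1}}{\int w^r},\qquad \rho:=\Big(\int w^r\Big)^{1-q}<1 .
\]
Since $h$ is a function of $b$, we can write $h=s-tb$ with real constants $s,t$. Pairing with $w$ gives $s=\int hw=1$. Therefore
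\[
h=C\phi,\qquad\text{where }\phi:=1-2t\One_A\text{ equals $1$ on }A^c .
\]
From $(r-1)(q-1)=1$ we get $\int h^{q-1}=\int h^q=\rho$. The map $a\mapsto\int h^a$ is strictly convex and $q-1<p<q$. Hence
\begin{equation}\label{eq:gap}
\kappa:=\int h^p<\rho .
\end{equation}
We also have $\int w^r=\rho^{1-r}$. Jensen's inequality for the probability density $w$ gives
\[
\int w^2\le\Big(\int w^r\Big)^{1/(r-1)}=\rho^{-1}.
\]

\textbf{Step 2: the two functions.}
Fix $\kappa<\lambda<\tau<\rho$. For large $n$ put
\[
m:=\lceil\lambda^{-n}\rceil,\qquad H:=h^{\otimes n},\qquad W:=w^{\otimes n},\qquad a_n:=\int H .
\]
Then $a_n\le\|H\|_p=\kappa^{n/p}\to0$. With $D=nm$, define on $((\T^2)^n)^m$
\[
\Phi:=\Big(\frac{1-\phi^{\otimes n}}{1-a_n}\Big)^{\otimes m},\qquad
\Psi:=1-\big(1-\tau^n\psi^{\otimes n}\big)^{\otimes m}.
\]
If $\Psi\ne0$ at a point, then in one of the $m$ groups all $n$ coordinates lie in $A^c$. In that group $\phi^{\otimes n}=1$, so $\Phi=0$ at the point. Thus $\Phi\Psi=0$.

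\textbf{Step 3: the $L^p$ estimate.}
We have $C_D\Phi=(1+Y)^{\otimes m}$ with $Y=(a_n-H)/(1-a_n)$. Here $\int Y=0$ and $\int|Y|^p=O(\kappa^n)$. For $1<p\le2$ and real $y$ one has $|1+y|^p\le1+py+c_p|y|^p$. So
\[
\|C_D\Phi\|_p^p\le(1+O(\kappa^n))^m\longrightarrow1,
\]
because $m\kappa^n\to0$. On the other hand $\int C_D\Phi=1$, so $\|(C_D\Phi+1)/2\|_p\ge1$. Uniform convexity of $L^p$ gives $\|C_D\Phi-1\|_p\to0$.

\textbf{Step 4: the $L^r$ estimate.}
For $r\ge2$ and real $y$ one has $|1-y|^r\le1-ry+c_r(y^2+|y|^r)$. By Step 1,
\[
\int\tau^nW=\tau^n,\qquad
\int(\tau^nW)^2\le\tau^n(\tau/\rho)^n,\qquad
\int(\tau^nW)^r=\tau^n(\tau/\rho)^{n(r-1)}.
\]
Hence $\int|1-\tau^nW|^r\le1-\tau^n$ for large $n$, and
\[
\|C_D\Psi-1\|_r^r=\Big(\int|1-\tau^nW|^r\Big)^m\le\exp\big(-(\tau/\lambda)^n\big)\longrightarrow0 .\qedhere
\]
\end{proof}

The $k$-th vertical Fourier mode of the skew shift will see the $k$-th power of the multiplier. We therefore need a version of the lemma with two different powers.

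\begin{lemma}[Disjoint approximation for two powers]\label{lem:powers}
Let $p,r,\eps$ be as in Lemma~\ref{lem:tribes}, and let $k\in\Z\setminus\{0\}$. There are a rational vector $\beta$ and smooth functions $\Phi,\Psi$ with disjoint supports such that
\[
\|U_\beta\Phi-1\|_p<\eps,\qquad\|U_\beta^k\Psi-1\|_r<\eps .
\]
\end{lemma}

\begin{proof}
It suffices to find bounded measurable $\Phi,\Psi$ with $\Phi\Psi=0$. Indeed, one can then restrict them to large compact subsets of $\{\Phi\ne0\}$ and $\{\Psi\ne0\}$ and mollify, using that $U_\beta$ and $U_\beta^k$ are bounded on $L^p$ and $L^r$.

If $k$ is odd, then $C_D^k=C_D$ and Lemma~\ref{lem:tribes} applies. So let $k$ be even. We use the following consequence of that lemma. For $1\le s<2$ and $\delta>0$ there are $D$ and a bounded $\Theta$ on $\T^{2D}$ with
\begin{equation}\label{eq:small}
\|C_D\Theta-1\|_s<\delta,\qquad |B|<\delta,\qquad\text{where }B:=\{\Theta\ne0\}.
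\end{equation}
To see this, use the exponents $(s,2)$. The second function vanishes on $B$, and it is close to $1$ in $L^2$ because $C_D$ is unitary.

\textbf{Case $p<2$.}
Take $s=p$, $U_\beta=C_D$, $\Phi=\Theta$ and $\Psi=1-\One_B$. Since $U_\beta^k$ is the identity, a small $\delta$ gives both bounds.

\textbf{Case $p\ge2$.}
Now $r<2$, and this is all that we use about $r$. So we may increase $p$ and assume $p>2$. Take $s=r$ in \eqref{eq:small}. Let $V:=U_{(1/2k,\dots,1/2k)}$ on $\T^{2D}$, so that $V^k=C_D$. For $M\in\N$ put
\[
U_\beta:=V\otimes C_M\quad\text{on }\T^{2D}\times\T^{2M},\qquad\text{so that}\qquad U_\beta^k=C_D\otimes\mathrm{id}.
\]
Divide $\T^{2M}$ into $4^M$ cubes of side $\frac12$. Let $\zeta:\T^{2M}\to\T^{2D}$ be constant on each cube, with independent uniformly distributed values. Define
\[
\Psi(x,y):=\Theta(x+\zeta(y)),\qquad\Phi(x,y):=1-\One_B(x+\zeta(y)).
\]
For every $\zeta$ we have $\Phi\Psi=0$ and $\|U_\beta^k\Psi-1\|_r=\|C_D\Theta-1\|_r<\delta$.

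The function $g:=V\One_B-|B|$ is bounded, has mean zero, and satisfies $\|g\|_2^2<\delta$. By \eqref{eq:C},
\[
U_\beta\Phi(x,y)-1=-|B|-2^{-M}\sum_{z\in\{0,1/2\}^{2M}}\pm\,g(x+\zeta(y+z)),
\]
with signs depending only on $z$. For fixed $(x,y)$ the $4^M$ summands are independent and centred. Rosenthal's inequality \cite{Ros} states that for such variables and $p\geq 2$,
\[
\Ex\Big|\sum X_i\Big|^p\le c_p\Big(\Big(\sum\Ex|X_i|^2\Big)^{p/2}+\sum\Ex|X_i|^p\Big).
\]
Integrating it over $(x,y)$ gives
\[
\Ex\,\big\|U_\beta\Phi-1+|B|\big\|_p^p\le c_p\big(\delta^{p/2}+2^{(2-p)M}\|g\|_p^p\big).
\]
Choose first $\delta$ small and then $M$ large. Some realization of $\zeta$ has $\|U_\beta\Phi-1\|_p<\eps$.
\end{proof}

\section{The Skew Shift: Every Exponent Is Critical}

In this section $\alpha\in\R$ is irrational, $T(x,y)=(x+\alpha,y+x)$ on $\T^2$, and $\K=\K_T$. Write $\chi_{j,k}(x,y)=e(jx+ky)$. For $\varphi\in C^\infty(\T)$ define
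\[
S_k\varphi(x):=\sum_{n\in\Z}\widehat\varphi(n)\,e(k\alpha n^2/2)\,e(nx).
\]
Since $T^n(x,y)=(x+n\alpha,\ y+nx+\frac{n(n-1)}2\alpha)$, we have
\begin{equation}\label{eq:fibre}
\varphi(\K)\chi_{j,k}(x,y)=\chi_{j,k}(x,y)\,(S_k\varphi)(kx+j\alpha-k\alpha/2).
\end{equation}
In particular,
\begin{equation}\label{eq:norm}
\|\varphi(\K)\chi_{j,k}\|_p=\|S_k\varphi\|_p\qquad(k\ne0).
\end{equation}
Taking $p=2$ shows that $\chi_{j,k}$ has Lebesgue spectral measure for $k\ne0$. The remaining characters $\chi_{j,0}$ are eigenfunctions with frequencies $j\alpha$.

We first reproduce the multipliers $U_\beta$ inside $S_k$. Substituting high frequencies for independent variables is a standard transference device; compare \cite{Bou}. For $N\in\Z^{2D}$ and $\Phi$ on $\T^{2D}$, put $\Phi_N(\theta):=\Phi(N_1\theta,\dots,N_{2D}\theta)$.

\begin{lemma}[Transference]\label{lem:transfer}
For every $\beta\in\mathbb Q^D$ there is a sequence of vectors $N\in\Z^{2D}$ along which
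\[
\|S_k(\varphi\,\Phi_N)\|_p\longrightarrow\|S_k\varphi\|_p\,\|U_\beta^k\Phi\|_p
\]
for all $k\in\Z$, $1\le p<\infty$, $\varphi\in C^\infty(\T)$ and $\Phi\in C^\infty(\T^{2D})$.
\end{lemma}

\begin{proof}
Consider the vector with entries $\alpha N_a$, $\alpha N_a^2/2$ and $\alpha N_aN_b$ ($a<b$), modulo $1$. Each nontrivial integer combination of these entries is a polynomial in $N$ with an irrational nonconstant coefficient. By Weyl's theorem \cite{Wey}, the vector is equidistributed as $N$ ranges over large cubes. The solutions of finitely many nontrivial linear equations in $N$ have density zero. We can therefore choose a sequence along which $|m\cdot N|\to\infty$ for each $m\in\Z^{2D}\setminus\{0\}$ and, modulo $1$,
\[
\alpha N_a\to0,\qquad\alpha N_a^2/2\to0,\qquad
\alpha N_aN_b\to\begin{cases}\beta_i,&(a,b)=(2i-1,2i),\\0,&\text{for the other pairs }a<b.\end{cases}
\]
Expanding the square, we find for fixed $n\in\Z$ and $m\in\Z^{2D}$ that
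\[
\tfrac\alpha2(n+m\cdot N)^2\longrightarrow\tfrac\alpha2n^2+\sum_i\beta_im_{2i-1}m_{2i}\pmod1 .
\]
The series $\varphi\Phi_N=\sum_{n,m}\widehat\varphi(n)\widehat\Phi(m)e((n+m\cdot N)\,\cdot)$ converges absolutely. Dominated convergence gives
\[
\|S_k(\varphi\Phi_N)-(S_k\varphi)\,(U_\beta^k\Phi)_N\|_\infty\to0 .
\]
Finally, for each $(n,m)\ne0$ we eventually have $n+m\cdot N\ne0$. So the law of $(x,N_1x,\dots,N_{2D}x)$ converges weakly to Haar measure on $\T^{1+2D}$. Testing against $|S_k\varphi|^p\otimes|U_\beta^k\Phi|^p$ finishes the proof.
\end{proof}

\begin{proposition}[Removing one character]\label{prop:step}
Let $1\le p,r<\infty$ with $1/p+1/r>1$. Let $\varphi\in C^\infty(\T)$, let $\chi$ be a character of $\T^2$, and let $\eps>0$. There are $\varphi^*\in C^\infty(\T)$, a closed set $E'$ and $g\in L^\infty_{E'}(T)$ such that
\[
\supp\varphi^*\subseteq\supp\varphi\setminus E',\qquad
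\|(\varphi^*-\varphi)(\K)\chi_{0,1}\|_p<\eps,\qquad
\|g-\chi\|_r<\eps .
\]
\end{proposition}

\begin{proof}
Write $\chi=\chi_{j,k}$, and suppose first that $k\ne0$. Take $\beta,\Phi,\Psi$ from Lemma~\ref{lem:powers} with tolerance $\eps/(1+\|S_1\varphi\|_p)$. Set
\[
\varphi^*:=\varphi\Phi_N,\qquad g:=\Psi_N(\K)\chi,\qquad E':=\supp\Psi_N .
\]
The support condition holds, and $g\in L^\infty_{E'}$ by Lemma~\ref{lem:basic}(i). By \eqref{eq:norm} and Lemma~\ref{lem:transfer}, the two errors converge to $\|S_1\varphi\|_p\|U_\beta\Phi-1\|_p$ and $\|U_\beta^k\Psi-1\|_r$. Both limits are less than $\eps$.

If $k=0$, take $g=\chi$, $E'=\{j\alpha\}$ and $\varphi^*=\varphi\,(1-c_{j\alpha,M})$. The functions $(\varphi c_{j\alpha,M})(\K)\chi_{0,1}$ are uniformly bounded by \eqref{eq:cutoff}. Their $L^2$ norms equal $\|\varphi c_{j\alpha,M}\|_2$, which tends to $0$ as $M\to\infty$. Hence they tend to $0$ in $L^p$.
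\end{proof}

\begin{theorem}[All initial segments occur]\label{thm:skew}
Let $\alpha$ be irrational, and let $I$ be any of the sets $\varnothing$, $[1,p_0]$ or $[1,p_0)$ with $1\le p_0\le\infty$. There is a closed set $E\subseteq\T$ with
\[
\I_T(E)=I .
\]
If $I\ne\varnothing,[1,\infty]$ and $0<\eps<1$, then $E$ can be chosen with the following further properties.
\begin{enumerate}[label=(\roman*)]
\item One nonzero function of the form $f(x,y)=v(x)e(y)$ belongs to $L^p_E(T)$ for all $p\in I$.
\item $E$ contains no eigenfrequency $j\alpha$.
\item $|E|=0$ if $2\notin I$, and $|E|>1-\eps$ if $2\in I$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $I=[1,\infty]$ or $I=\varnothing$, take $E=\{0\}$ or $E=\varnothing$. So assume $1\in I$ and $\infty\notin I$.

\textbf{Step 1: construction.}
Choose a nondecreasing sequence $p_n\in I$ such that each $p\in I$ is eventually at most $p_n$. If $2\in I$, take $p_1\ge2$. Choose a nonincreasing sequence $q_n\in[1,\infty]\setminus I$ such that each $q\notin I$ is eventually at least $q_n$. Then $p_n<q_n$. Thus $p_n$ and $r_n:=q_n'$ are finite, and $1/p_n+1/r_n>1$.

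Let $(\chi^{(n)})_{n\ge1}$ list every character of $\T^2$ infinitely often. Start with $\varphi_0=1$ and apply Proposition~\ref{prop:step} repeatedly. We obtain $\varphi_n$, $E_n'$ and $g_n\in L^\infty_{E_n'}$ such that, with $f_n:=\varphi_n(\K)\chi_{0,1}$,
\[
\supp\varphi_n\subseteq\supp\varphi_{n-1}\setminus E_n',\qquad
\|f_n-f_{n-1}\|_{p_n}<\eps2^{-n},\qquad
\|g_n-\chi^{(n)}\|_{r_n}<\eps2^{-n}.
\]
Put $E:=\bigcap_n\supp\varphi_n$.

\textbf{Step 2: $L^p_E\ne\{0\}$ for $p\in I$.}
The sequence $f_n$ converges in $L^p$ for every $p\in I$. By \eqref{eq:fibre}, its limit $f$ has the form $v(x)e(y)$. Moreover $\|f-\chi_{0,1}\|_{p_1}<\eps$, so $f\ne0$. If $\supp\psi$ misses $E$, then by compactness it misses $\supp\varphi_n$ for large $n$. Hence $\psi(\K)f_n=0$ eventually, and $\psi(\K)f=0$. Thus $f\in L^p_E$.

\textbf{Step 3: $L^q_E=\{0\}$ for $q\notin I$.}
Let $u\in L^q_E$. Since $E\cap E_n'=\varnothing$, Lemma~\ref{lem:basic}(ii) gives $\langle u,g_n\rangle=0$. For large $n$ we have $q'\le r_n$, and so
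\[
|\langle u,\chi^{(n)}\rangle|\le\|u\|_q\,\|g_n-\chi^{(n)}\|_{r_n}\le 2^{-n}\|u\|_q .
\]
Each character recurs infinitely often, so all Fourier coefficients of $u$ vanish.

\textbf{Step 4: the remaining properties.}
Property (ii) follows from $L^\infty_E=\{0\}$. We have $\|P(E)\chi_{0,1}\|_2^2=|E|$. If $2\notin I$, then $P(E)=0$ and so $|E|=0$. If $2\in I$, then
\[
1-|E|=\dist(\chi_{0,1},L^2_E)^2\le\|\chi_{0,1}-f\|_2^2<\eps.\qedhere
\]
\end{proof}

\begin{corollary}[Supports of periodic Schr\"odinger waves]\label{cor:schr}
Let $\pi t$ be irrational, and let $I\ne\varnothing,[1,\infty]$ be an initial segment of $[1,\infty]$. There is a closed set $E\subseteq\R/\Z$ such that a nonzero $G\in L^p(\R/\Z)$ with $e^{it\partial_x^2}G$ supported in $E$, as a distribution, exists if and only if $p\in I$. The set $E$ is null if $2\notin I$, and can have measure arbitrarily close to $1$ if $2\in I$.
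\end{corollary}

\begin{proof}
Put $\alpha=4\pi t$. The distribution $u=e^{it\partial_x^2}G$ has coefficients $\widehat u(n)=\widehat G(n)e(-\alpha n^2/2)$. For $f(x,y)=G(x-\alpha/2)e(y)$, formula \eqref{eq:fibre} gives $\langle f,\K^n\chi_{0,1}\rangle=\widehat u(n)$. Hence $\langle\psi(\K)f,\K^n\chi_{0,1}\rangle=\widehat{\psi u}(n)$ for smooth $\psi$.

The function $\psi(\K)f$ again has the form $v(x)e(y)$, and $\K^n\chi_{0,1}$ is a nonzero multiple of $\chi_{n,1}$. So $\psi(\K)f=0$ if and only if $\psi u=0$. Therefore $f\in L^p_E(T)$ exactly when $G\in L^p$ and $\supp u\subseteq E$. Apply Theorem~\ref{thm:skew}.
\end{proof}

The irrationality assumption is needed. For rational $\pi t$ the propagator and its inverse are finite combinations of translations. In that case the condition is $|E|>0$ for every $p$.

\section{Positive Entropy: Bounded Observables With Prescribed Spectrum}

Let $\Sigma$ be the shift on $\{-1,1\}^\Z$ with the uniform product measure $\mu$, and let $\xi_n=\xi_0\circ\Sigma^n$ be the coordinates. The projection $P(E)\xi_0$ is close to $\xi_0$ when $|E|$ is close to $1$, but it is in general unbounded. We replace it by a nonlinear filter.

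\begin{lemma}[A bounded filter for white noise]\label{lem:filter}
Let $0<\eta<1/6$, and let $E$ be closed with $|E|>1-\eta$. There is $u\in L^\infty_E(\Sigma)$ with $-1\le u\le1$ and
\[
\|u-\xi_0\|_2^2\le2\gamma,\qquad \gamma:=\sqrt{6\eta\log(e/3\eta)} .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: a finite problem.}
Let $E_0=E\cap(-E)$ and $N\ge1/\eta$. Put
\[
\Gamma:=\{j\in\Z/N\Z:\dist(j/N,E_0)\le1/N\}.
\]
This set is symmetric. The arcs $[j/N,(j+1)/N)$ with $j\in\Gamma$ cover $E_0$, so $\#\Gamma\ge(1-2\eta)N$. Let $W\subseteq\R^{\Z/N\Z}$ be the space of real vectors of the form $v_n=\sum_{j\in\Gamma}a_je(jn/N)$. Its orthogonal complement $V$ has dimension at most $2\eta N$. Put $Q:=W\cap[-1,1]^N$. For $\xi\in\{-1,1\}^N$, duality gives
\[
\max_{v\in Q}\xi\cdot v=\min_{g\in V}\sum_n|\xi_n-g_n| .
\]

Use the convention $\sgn0=-1$. The point of $[-1,1]$ nearest to $g_n$ is $\frac12\int_{-1}^1\sgn(g_n-t)\,dt$. Hence
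\[
|\xi_n-g_n|\ge1-\tfrac12\int_{-1}^1\xi_n\sgn(g_n-t)\,dt .
\]
Let $\mathcal S$ be the set of sign vectors of elements of $V+\R\One$. Summing over $n$, we get
\[
\max_{v\in Q}\xi\cdot v\ge N-\max_{s\in\mathcal S}\xi\cdot s .
\]

We now use three standard facts \cite[Ch.~2--4]{DL}. The positivity sets of a $d$-dimensional space of real functions form a class of VC dimension at most $d$; here $d\le3\eta N$. The Sauer--Shelah lemma then gives $\#\mathcal S\le(e/3\eta)^{3\eta N}$. Finally, for uniformly random $\xi$,
\[
\Ex\max_{s\in\mathcal S}\xi\cdot s\le\sqrt{2N\log\#\mathcal S}\le\gamma N .
\]
Let $v(\xi)$ be the Euclidean nearest point to $\xi$ in $Q$. It commutes with cyclic shifts. Every $v\in Q$ satisfies $\sum_n(v_n-\xi_n)^2\le2N-2\,\xi\cdot v$. Therefore $\Ex(v_0(\xi)-\xi_0)^2\le2\gamma$.

\textbf{Step 2: passage to the limit.}
Extend $(\xi,v(\xi))$ periodically. Its law $\lambda_N$ is a shift-invariant measure on the compact space $\{-1,1\}^\Z\times[-1,1]^\Z$. Let $\lambda$ be a weak limit point as $N\to\infty$. Its first marginal is $\mu$, and $\int(v_0-\xi_0)^2d\lambda\le2\gamma$.

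Suppose $\supp\varphi$ misses $E$. For large $N$, $\varphi$ vanishes at all $j/N$ with $j\in\Gamma$. So $\lambda_N$-almost surely
\[
\sum_{n\in\Z}\widehat\varphi(n)v_n=\sum_{j\in\Gamma}a_j\varphi(j/N)=0 .
\]
The vanishing of the left side is a closed condition, so it also holds $\lambda$-almost surely.

Put $u:=\Ex_\lambda[v_0\mid\xi]$. Then $u\circ\Sigma^n=\Ex_\lambda[v_n\mid\xi]$, and hence $\varphi(\K_\Sigma)u=0$. The bound on $\|u-\xi_0\|_2$ follows from Jensen's inequality.
\end{proof}

For the rest of the section $F$ is ergodic. Let $\Pi$ be its Pinsker $\sigma$-algebra, that is, its largest factor of zero entropy, and put $\mathcal H:=L^2(\omega)\ominus L^2(\Pi)$. The Rokhlin--Sinai theorem \cite{RS} provides a $\sigma$-algebra $\F_0$ with the following properties modulo null sets. The algebras $\F_n:=F^{-n}\F_0$ increase with $n$, they generate the Borel $\sigma$-algebra, and $\bigcap_n\F_n=\Pi$.

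Call a real function $d$ an \textit{innovation} if it is $\F_0$-measurable, $|d|\le1$ and $\Ex[d\mid\F_{-1}]=0$. For bounded real $g$, each difference $\Ex[g\mid\F_n]-\Ex[g\mid\F_{n-1}]$ is a multiple of $\K^nd$ for some innovation $d$. By martingale convergence, the functions $\K^nd$ span a dense subspace of $\mathcal H$. They are orthogonal for fixed $d$, so $\sigma_d=\|d\|_2^2\,d\theta$.

\begin{lemma}[Riesz product coupling]\label{lem:coupling}
For each innovation $d$ there is a linear map $J:L^1(\mu)\to L^1(\omega)$ that contracts every $L^p$ norm and satisfies $J\K_\Sigma=\K_FJ$ and $J\xi_0=d$. In particular, $J$ maps $L^p_E(\Sigma)$ into $L^p_E(F)$.
\end{lemma}

\begin{proof}
For $x\in\X$, let $\pi_x$ be the product measure on $\{-1,1\}^\Z$ under which $\xi_n$ has mean $d(F^nx)$. For $n_1<\dots<n_k$ with $k\ge1$, conditioning on $\F_{n_k-1}$ gives
\[
\iint\xi_{n_1}\cdots\xi_{n_k}\,d\pi_x\,d\omega(x)=\int\prod_{i=1}^k d\circ F^{n_i}\,d\omega=0 .
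\]
Hence $\int\pi_x\,d\omega(x)=\mu$. So $Ju(x):=\int u\,d\pi_x$ is well defined on equivalence classes and contracts every $L^p$ norm. The intertwining relation follows from $\Sigma_\#\pi_x=\pi_{Fx}$, and $J\xi_0=d$ holds by definition.
\end{proof}

\begin{theorem}[Spectral subspaces off the Pinsker factor]\label{thm:entropy}
Let $F$ be ergodic and let $E\subseteq\T$ be closed.
\begin{enumerate}[label=(\roman*)]
\item $L^\infty_E(F)\cap\mathcal H$ is dense in $L^2_E(F)\cap\mathcal H$ for the $L^2$ norm.
\item If $|E|=0$, then every $f\in L^1_E(F)$ is $\Pi$-measurable.
\end{enumerate}
\end{theorem}

For $f\in L^2$, part (ii) is the classical fact that $\K_F$ has Lebesgue spectrum on $\mathcal H$. By Theorem~\ref{thm:skew}, Lebesgue spectrum alone does not give the statement for any $p<2$.

\begin{proof}
\textbf{(i):}
Let $g\in L^2_E\cap\mathcal H$ be orthogonal to $L^\infty_E\cap\mathcal H$. We show that $g=0$. The operator $\Ex[\,\cdot\mid\Pi]$ commutes with $\K$ and preserves boundedness, so $g$ is orthogonal to all of $L^\infty_E$.

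Fix an innovation $d$, and take $J$ from Lemma~\ref{lem:coupling}. Since $\sigma_d$ is absolutely continuous, we can write $\langle P(\cdot)d,g\rangle=w(\theta)\,d\theta$ with $w\in L^1(\T)$. We have $w=0$ almost everywhere off $E$. It suffices to prove that $w=0$ almost everywhere on $E$. Indeed, $g$ is then orthogonal to all the functions $\K^nd$, and these span $\mathcal H$.

\textbf{Step 1: zooming in at a density point.}
For $\theta_0\in\T$, let $\Delta_L$ be the closed arc of length $1/L$ centred at $\theta_0$. Almost every $\theta_0\in E$ is a density point of $E$, is a Lebesgue point of $w$, and satisfies $\sigma_g(\Delta_L)=O(1/L)$. Fix such a point.

The closed sets $E_L:=\{L\theta:\theta\in E\cap\Delta_L\}$ have measure $L|E\cap\Delta_L|\to1$. Lemma~\ref{lem:filter} gives $u_L\in L^\infty_{E_L}(\Sigma)$ with $\|u_L-\xi_0\|_2\to0$. Subtracting the mean preserves both properties, so assume $\int u_L\,d\mu=0$.

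\textbf{Step 2: subsampling.}
For $y\in L^2(\mu)$ of mean zero, put $\tilde y(\xi):=y((\xi_{Ln})_{n\in\Z})$. If $L\nmid j$, then $\tilde y$ and $\tilde y\circ\Sigma^j$ are independent. The autocorrelation of $\tilde y$ at lag $Lj$ equals that of $y$ at lag $j$. Hence $\sigma_{\tilde y}$ is invariant under rotation by $1/L$, and its image under $\theta\mapsto L\theta$ is $\sigma_y$.

Put $c_L:=c_{\theta_0,L}$, which is supported in the interior of $\Delta_L$. We draw two conclusions. First, $\tilde u_L$ has spectrum in $\{\theta:L\theta\in E_L\}$, and this set meets the interior of $\Delta_L$ only within $E$. By Lemma~\ref{lem:basic}(i),
\[
J\,c_L(\K_\Sigma)\tilde u_L\in L^\infty_E(F).
\]
Second, taking $y=\xi_0-u_L$ and using the rotation invariance,
\[
\|c_L(\K_\Sigma)(\xi_0-\tilde u_L)\|_2^2\le L^{-1}\|\xi_0-u_L\|_2^2=o(1/L).
\]

\textbf{Step 3: conclusion.}
Since $g\perp L^\infty_E(F)$,
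\[
\int c_Lw\,d\theta=\langle c_L(\K_F)d,g\rangle=\langle J\,c_L(\K_\Sigma)(\xi_0-\tilde u_L),\,P(\Delta_L)g\rangle .
\]
The right side is $o(L^{-1/2})\,O(L^{-1/2})=o(1/L)$. The left side is $L^{-1}\big(w(\theta_0)\int c+o(1)\big)$. Hence $w(\theta_0)=0$.

\textbf{(ii):}
Choose closed sets $E_m$ disjoint from $E$ with $|E_m|\to1$. Lemma~\ref{lem:filter} gives $u_m\in L^\infty_{E_m}(\Sigma)$ with $|u_m|\le1$ and $u_m\to\xi_0$ in $L^2$. Let $d$ be an innovation. Then $Ju_m\in L^\infty_{E_m}(F)$, $|Ju_m|\le1$, and $Ju_m\to d$ in measure. By Lemma~\ref{lem:basic}(ii) and dominated convergence, $\langle f,d\rangle=0$ for every $f\in L^1_E$.

The space $L^1_E$ is invariant under $\K^{\pm1}$. So for bounded $g$ and all $n\geq 1$,
\[
\langle f,\ \Ex[g\mid\F_n]-\Ex[g\mid\F_{-n}]\rangle=0 .
\]
Bounded martingale convergence gives $\langle f,g\rangle=\langle f,\Ex[g\mid\Pi]\rangle$. Thus $f=\Ex[f\mid\Pi]$.
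\end{proof}

\begin{corollary}[Independence of the exponent]\label{cor:K}
Let $F$ be ergodic with positive entropy, and let $E$ be closed.
\begin{enumerate}[label=(\roman*)]
\item If $|E|>0$, then $\I_F(E)=[1,\infty]$.
\item Suppose also that the Pinsker factor has discrete spectrum; for example, $F$ may be a K-system. Then
\[
\I_F(E)=\begin{cases}[1,\infty],&\text{if $|E|>0$, or $e(\theta)$ is an eigenvalue for some $\theta\in E$},\\ \varnothing,&\text{otherwise}.\end{cases}
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Since $\mathcal H\ne\{0\}$, there is a nonzero innovation $d$. Then $0\ne P(E)d\in L^2_E\cap\mathcal H$, and Theorem~\ref{thm:entropy}(i) applies.

(ii) By ergodicity, eigenfunctions have constant modulus. So $\I_F(E)=[1,\infty]$ in the first case. In the second case, any $f\in L^1_E$ is $\Pi$-measurable by Theorem~\ref{thm:entropy}(ii). By Lemma~\ref{lem:basic}(ii), it is orthogonal to every eigenfunction. The eigenfunctions span a unital self-adjoint algebra that is dense in $L^2(\Pi)$, hence weak$^*$ dense in $L^\infty(\Pi)$. So $f=0$.
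\end{proof}

\begin{remark}[Sharpness]
Positive entropy in (i) cannot be replaced by the presence of a countable Lebesgue component, by Theorem~\ref{thm:skew}. Also, the bounded observables cannot in general be taken finite-valued, since a finite-valued process with a spectral gap is periodic \cite[Thm.~3]{BSW}.
\end{remark}

\section{Borel Complexity Of Closed Frequency Windows}

In \cite{Sor}, Borelness of a fixed eigenvalue question is obtained by passing to $L^2$. Theorem~\ref{thm:skew} shows that this reduction is not available for closed sets. For $p>1$ one could use weak or weak$^*$ compactness instead. The following argument also covers $p=1$.

Give the set of $\omega$-preserving homeomorphisms the uniform metric, and the set of nonempty closed subsets of $\T$ the Hausdorff metric.

\begin{proposition}[Borelness for every exponent]\label{prop:borel}
For each $p\in[1,\infty]$, the set $\{(F,E):p\in\I_F(E)\}$ is $F_\sigma$.
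\end{proposition}

\begin{proof}
Let $h$ range over a countable dense subset of the unit sphere of $L^1(\omega)$, and let $M\in\N$. The set in question is the union of the sets
\[
Z_{h,M}:=\{(F,E):\exists f\in L^p_E(F)\text{ with }\|f\|_p\le M,\ \|f-h\|_1\le\tfrac12\}.
\]
We show that $Z_{h,M}$ is closed. Let $(F_n,E_n)\in Z_{h,M}$ converge to $(F,E)$, with witnesses $f_n$. Write $\K_n=\K_{F_n}$. These unitary operators converge strongly to $\K_F$ on $L^2$, and so do all their integer powers to the corresponding powers.

We use the Kadec--Pe\l czy\'nski splitting lemma \cite[Sec.~5.2]{AK}. After passing to a subsequence, it gives sets $B_n$ with $\omega(B_n)\to0$ such that $a_n:=f_n\One_{\X\setminus B_n}$ is uniformly integrable. By the Dunford--Pettis theorem we may assume $a_n\to a$ weakly in $L^1$. Then $\|a\|_p\le M$. Also $\|a-h\|_1\le\frac12$, because $\|a_n-h\|_1\le\frac12+\|h\One_{B_n}\|_1$.

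Suppose $\supp\varphi$ misses $E$. For large $n$ it misses $E_n$, so
\[
\varphi(\K_n)a_n=-\varphi(\K_n)(f_n\One_{B_n}).
\]
The left side is uniformly integrable, since the maps preserve $\omega$ and $\|\varphi\|_A<\infty$. The right side tends to $0$ in measure. To see this, note that each fixed partial sum of its series is supported on a set whose measure tends to $0$, while the tails are uniformly small in $L^1$. By Vitali's theorem, $\|\varphi(\K_n)a_n\|_1\to0$.

For bounded $g$, the functions $\bar\varphi(\K_n)g$ are uniformly bounded and converge in measure to $\bar\varphi(\K_F)g$. Uniform integrability and weak convergence of $a_n$ give
\[
\langle\varphi(\K_F)a,g\rangle=\lim_n\langle a_n,\bar\varphi(\K_n)g\rangle=0 .
\]
Thus $a\in L^p_E(F)$, and $(F,E)\in Z_{h,M}$.
\end{proof}

Consequently, no Borel coding into measure-preserving homeomorphisms and closed sets can reduce the Silver-tree predicate of \cite{Sor} to the nonvanishing of a spectral subspace, for any fixed $p$.

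\section{Outlook And Further Directions}

The equality of $L^2$ and $L^\infty$ eigenvalues extends to closed frequency sets in K-systems. For the skew shift it fails in every way that the inclusions between the spaces $L^p$ allow. Thus an $L^2$ spectral decomposition does not determine which frequency sets carry a bounded observable, nor which carry an integrable one.

We have not characterized the ergodic systems for which every $\I_F(E)$ is trivial. In particular, we do not know whether Corollary~\ref{cor:K}(i) has a converse: if every closed set of positive measure carries a nonzero bounded observable, must an ergodic system have positive entropy? The proof of Theorem~\ref{thm:skew} uses the quadratic phases of the skew shift, so it does not settle this. Time-one maps of horocycle flows would be a natural test case. We also do not know whether $L^\infty_E$ is dense in $L^1_E$ for every K-system and every closed $E$.

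\end{document}
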